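# Sorting by Frequency Takes Three Layers or Nearly Linear Width, in RASP and in Transformers with Low-Dimensional Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Is the depth of a RASP program ever forced beyond two layers by the task itself? We answer this for *most-freq*, the task of listing the distinct input tokens by decreasing frequency, which Weiss, Goldberg and Yahav solve in three layers. We prove that on inputs of length $n$ over $n$ tokens, a two-layer RASP program with comparison selectors must aggregate $n^{1-o(1)}$ bits per position. The exponent is optimal, and three layers need only $O(\log n)$ bits.

The same $n^{1-o(1)}$ bound holds for the width of two-layer softmax encoders, under two assumptions: the first layer has polylogarithmically many heads, whose keys have total dimension $o(\log n/\log\log n)$, and the network tolerates errors of size $2^{-\mathrm{polylog}\,n}$ in its head outputs. Positional encodings, weight norms, feed-forward maps and second-layer scores are arbitrary. Polynomial padding does not help. For constant key dimension, reaching width $n^{1-\varepsilon}$ requires $n^{\Omega(\log n)}$ padding positions.

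## 1 Introduction

The language RASP (Weiss et al., 2021) describes a transformer as a sequence of selections, averages and elementwise operations. A program gives an upper bound on the depth needed for its task. Weiss et al. tested whether their bounds were tight by training shallower transformers. For most-freq the evidence was weak: accuracy was 93.9% with the three layers of their program, and 90.2% with two wider layers.

We prove that the third layer is necessary over large alphabets. With $\sigma$ tokens and length polynomial in $\sigma$, the least width of a two-layer solution is $\sigma^{1\pm o(1)}$, whereas three layers need width 2. This holds at polylogarithmic precision, for first layers with polylogarithmically many heads and keys of total dimension $o(\log\sigma/\log\log\sigma)$. The conditions on the first layer are met by every fixed RASP program with comparison selectors. They are met even if we add `select_best`, the operator that Weiss et al. use to save a layer on Dyck languages.

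Many lower bounds for attention concern a single layer (Sanford et al., 2023; Peng et al., 2024; van Doornmalen et al., 2026). Bhattamishra et al. (2024, Appendix F.4) show that the usual two-party simulation fails at two layers. For deeper models:

- Sanford et al. (2024) give bounds conditional on a conjecture about parallel computation.
- Yang et al. (2025) prove depth hierarchies for counting logics and fixed-precision transformers.
- Chen et al. (2024) prove that $L$-layer *decoders* need size $n^{2^{-4L}}$ for a composition task. They allow larger key dimension than we do, but rely on causal masking.

None of these gives an unconditional bound for two-layer encoders at logarithmic precision, which is the setting of the most-freq program.

Our proof follows a plan from circuit complexity. First restrict the input so that each bottom gate depends on few variables, and then exploit the sum at the top (Håstad and Goldmann, 1991; Razborov and Wigderson, 1993). The final count adapts the bound of Babai et al. (2003) for addressing functions. The main new step is the restriction. Fixing input bits at random does not simplify an accurate average, so we instead construct large changes of the input that cancel in almost every attention query.

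## 2 Overview

We first describe the argument informally. Definitions are in Section 3 and the proof is in Section 5.

**Example: most-freq as a table lookup.** Most-freq breaks ties by first occurrence, and fills unused output positions with the beginning-of-sequence token §. Consider:

```
position   0 1 2 3 4 5 6 7 8 9 10
input      § A B C # p p q q # #
output     § # p q A B C § § § §

input      § A B C # p p q r # #
output     § # p A B C q r § § §
```

The tokens `A B C` form a table, and positions 5–8 hold two pairs. Each equal pair moves ahead of the table in the output. Position 4 therefore returns the table entry whose address is the number of unequal pairs. The natural solution uses one layer to compare, one to count, and one to read.

**Switches.** A *switch* is a choice between two settings of a block of the input. We construct switches that change the address by a widely spread random amount, while almost all first-layer queries see almost no change. Low key dimension lets us find a large set of positions on which most attention patterns are either negligible or close to polynomials in the keys. Two settings with nearly equal moments on that set then look alike.

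**Counting.** About $\log n$ switches reach $n^{1-o(1)}$ addresses, yet each position notices only a small fraction of the switches. Every sum in the second layer is then a low-degree polynomial in the switches, with $n^{o(1)}$ coefficients. These sums must together determine the table at all reachable addresses, so there must be $n^{1-o(1)}$ of them.

## 3 The Model and the Lower Bound

An input occupies positions $1,\dots,n$. Position $0$ holds §, and any further positions up to $N-1$ hold a padding token. A network may depend on $n$, $N$ and the alphabet. We write $\log$ for $\log_2$.

**Layers.** The initial state of position $j$ is $s_j=(j,w_j)$. A *head* consists of a weight function $\omega(s,s')\ge0$ and a value function $v(s')\in[-1,1]^\ell$. At position $j$ it forms
$$Z=\sum_{j'}\omega(s_j,s_{j'}),\qquad S=\sum_{j'}\omega(s_j,s_{j'})\,v(s_{j'}),$$
and outputs $S/Z$, or $0$ if $Z=0$. The next state is an arbitrary function of the old state and the head outputs. The final state is the output token.

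**Width and precision.** The *width* $W$ is the largest total value dimension of the heads in a layer. A network is correct with *precision* $p$ if its answers remain correct under all perturbations of its head outputs by at most $2^{-p}$ per coordinate. Some limit on precision is needed, since one exact real average can encode the whole input.

**The first layer.** The first layer has *parameters* $(d,h)$ if it has at most $h$ heads and there is a key map $\kappa$, from initial states to $\mathbb R^d$, such that every head has the form
$$\omega(s,s')=\chi(\kappa(s'))\,e^{\langle q,\kappa(s')\rangle}.$$
The mask $\chi:\mathbb R^d\to\{0,1\}$ is determined by the signs of at most $h$ affine functions. Signs always lie in $\{-,0,+\}$. Both $\chi$ and $q$ may depend arbitrarily on the head and on $s$. Later layers are not restricted in this way.

We take $d,h,p$ to be positive integers and put $K=\max\{d,h,p,\lceil\log N\rceil\}$.

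**Addressing families.** An *addressing family of size $g$* for a task is a family of inputs $w(T,x,y)$, where $T=(T_0,\dots,T_g)\in\{0,1\}^{g+1}$ and $x,y\in\{0,1\}^g$, such that:

1. Each bit of $x$ and of $y$ has its own position, where it chooses between two tokens.
2. Every other position holds one of at most two tokens, determined by $T$.
3. Some position $r$ holds a fixed token, and a fixed function of the correct output at $r$ equals $T_{\mathrm{dist}(x,y)}$. Here $\mathrm{dist}$ is Hamming distance.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for all sufficiently large $g$. Suppose a two-layer network, with first-layer parameters $(d,h)$, is correct with precision $p$ on an addressing family of size $g$. If*
$$d\log K\le\delta\log g\qquad\text{and}\qquad d\log N\le\delta\log^2 g,\tag{1}$$
*then $W>g^{1-\varepsilon}$.*

Condition (1) holds for large $g$ in two useful cases:

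- $d=o(\log g/\log\log g)$, $h$ and $p$ are polylogarithmic, and $N$ is polynomial in $g$.
- $d$ is constant, $h,p\le g^{\delta/d}$, and $N\le g^{(\delta/d)\log g}$.

### 3.1 Relation to RASP and to a Transformer

**RASP programs.** We take selectors to be Boolean combinations of comparisons ($<,\le,=,\ne,\ge,>$) between a key and a query. Giving each first-layer key its own coordinate makes $d$ and $h$ constants of the program. Elementwise operations are arbitrary, and `length` is free. Arbitrary pairwise predicates are covered in the second layer only.

Suppose that in each layer the aggregated values are fixed-point numbers or token codes, with $B$ bits in total per position. We average each bit separately, and add a constant coordinate to each head to detect an empty selection. This takes width at most $2B$. Every average is a fraction with denominator at most $N$, and distinct such fractions differ by at least $N^{-2}$. With $p=2\lceil\log N\rceil+3$, the state update can therefore recover the exact averages. So the theorem applies to these programs under their exact semantics.

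**Hard attention.** A `select_best` head, or an average-hard head, keeps the selected positions of highest score. There are finitely many inputs, so multiplying the scores by a large number brings the softmax output within $1/(8N^2)$ of the hard output. The same recovery then applies. Ties can be broken by adding a small multiple of the index to the score.

**Softmax transformers.** We let $\kappa$ concatenate the keys of the first-layer heads, counting shared keys once. A causal or window mask costs one more coordinate. Absolute and rotary positional encodings are absorbed into $\kappa$ and $q$, as is any rounding of keys and queries. Our definition of precision does exclude softmax networks that depend on particular rounding errors inside attention.

## 4 Implications and Insights

**The depth of most-freq.**

**Theorem 2.** *Consider most-freq on inputs of length $n$ over $\sigma\le n$ tokens.*

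*(a) Three layers of width $2$ suffice, and so do two layers of width $2\sigma$. Both solutions use only comparison selectors, first-layer parameters $(2,3)$, precision $O(\log n)$, and no padding.*

*(b) For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for large $\sigma$, every two-layer solution satisfying (1) with $\sigma$ in place of $g$ has width greater than $\sigma^{1-\varepsilon}$.*

*Proof.* The programs for (a) are in Appendix B. For (b), let $g=\lfloor\sigma/5\rfloor$.

For $0\le t\le g$, position $t+1$ holds one of two private tokens, chosen by $T_t$. Position $r=g+2$ holds a filler token. The next $2g$ positions form $g$ pairs. Pair $i$ has two private tokens, and its two positions choose between them according to $x_i$ and $y_i$. All remaining input positions hold the filler. This uses $4g+3\le\sigma$ tokens, and the filler occurs at least three times.

The output lists the filler, then the $g-\mathrm{dist}(x,y)$ tokens that occur twice, and then the table in order. Position $r$ thus receives the token for $T_{\mathrm{dist}(x,y)}$. Apply Theorem 1 with $\varepsilon/2$, and divide its $\delta$ by $4$. ∎

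Taking $\sigma=n$, no fixed two-layer RASP program as in Section 3.1 computes most-freq while aggregating only $n^{1-\varepsilon}$ bits per position and layer. The depth found by Weiss et al. is optimal.

**The role of the alphabet.** Their experiments on most-freq used 26 tokens and embedding dimension at least 256. For this alphabet, Theorem 2(a) gives a two-layer solution of width 52, given sufficiently strong feed-forward maps. This may explain why the observed drop was small. The obstruction proved here appears only when the alphabet outgrows the width.

**Padding.** Padding gives the first layer more queries, so it might seem able to replace a layer. Fix $d$ and $\varepsilon$, take $\sigma=n$, and let $h$ and $p$ be polylogarithmic in $n$. By Theorem 2(b), two layers of width $n^{1-\varepsilon}$ require $N=n^{\Omega(\log n)}$. Three layers require no padding.

**A separation on binary inputs.** The gap between two and three layers does not depend on large alphabets or on masks. For a binary string $w$ of even length $n$, let $c(w)$ count the indices $i$ with $w_{2i-1}\ne w_{2i}$. The task *lookup* is to output $w_{\min(2c(w)+1,\,n)}$ at position $0$.

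**Corollary 3.** *Lookup has a three-layer solution with one unmasked softmax head per layer, two-dimensional keys, width $1$ and precision $O(\log n)$. Every two-layer solution with $d=o(\log n/\log\log n)$, polylogarithmic $h$ and $p$, and polynomial padding has width at least $n^{1-o(1)}$.*

*Proof.* The three-layer solution is in Appendix B. For $g=\lfloor(n-2)/4\rfloor$, the strings
$$T_0T_0\,T_1T_1\cdots T_gT_g\;x_1y_1\cdots x_gy_g\;0\cdots0$$
form an addressing family with $r=0$. ∎

## 5 Proof of the Lower Bound

Suppose that $W\le g^{1-\varepsilon}$. Choose $\alpha\in(0,1/2)$ with $(e/(2\alpha))^{2\alpha}\le2^{\varepsilon/4}$. Let $\gamma=\varepsilon/C$ for a sufficiently large absolute constant $C$, and set
$$\delta=\frac{\alpha\gamma}{8},\qquad \eta=g^{-\gamma/d},\qquad m_0=g^{1-\varepsilon/2},\qquad \beta=2^{-p-3}.$$
Throughout, $g$ is large in terms of $\varepsilon$. Since $N\ge g$, condition (1) gives
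$$\log g\le K,\qquad K^d\le g^\delta,\qquad \eta\le K^{-16}.$$

**Switches.** A *query* is an initial state that occurs in the addressing family. There are at most $2N$ queries. A *block* is a set of $b=\lfloor g/K\rfloor$ coordinates of $y$. A *switch* is a pair $y^0,y^1$ of assignments to a block, and its *shift* is $\mathrm{dist}(y^0,y^1)$.

Given a query and a first-layer head, let $Z^0,S^0$ and $Z^1,S^1$ be the contributions of the block's positions to $Z,S$ under the two assignments. The query is *blind* to the switch if, for every first-layer head,
$$|Z^1-Z^0|\le\beta Z^0\qquad\text{and}\qquad\|S^1-S^0\|_\infty\le\beta Z^0.\tag{2}$$
Otherwise it *sees* the switch. This definition does not involve the rest of the input.

**Lemma 4.** *On every block there is a distribution over switches such that each query sees the switch with probability at most $4\eta$, and each value of the shift has probability at most $10/m_0$.*

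We prove this in Appendix A.

**Choosing the switches.** Put $M=\lfloor\log(m_0/40)\rfloor\le K$ and $D=\lfloor\alpha\log g\rfloor$. Take $M$ disjoint blocks and draw their switches independently, with shifts $\Delta_1,\dots,\Delta_M$. We claim that with positive probability:

1. Every query sees fewer than $D$ switches.
2. The query at $r$ sees no switch.
3. The sums $\sum_t z_t\Delta_t$, for $z\in\{0,1\}^M$, take at least $2^{M-1}$ distinct values.

We have $4M\eta\le\sqrt\eta$ and $D\ge(\alpha/2)\log g$. So the first property fails with probability at most
$$2N(4M\eta)^D\le 2N\cdot2^{-\alpha\gamma\log^2g/(4d)}=2N\cdot 2^{-2\delta\log^2 g/d}\le 2/N.$$
The second fails with probability at most $\sqrt\eta$.

For the third, take $z\ne z'$ and condition on all shifts except one where they differ. Their sums then agree with probability at most $10/m_0$. Each $z$ therefore collides with some other $z'$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the vectors $z$ have no collision.

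The three failure probabilities sum to less than $1$. Fix switches with all three properties.

Let $y(z)$ use assignment $z_t$ on block $t$, and zeros outside the blocks. Fix $x=y(0)$, so that
$$\mathrm{dist}(x,y(z))=\sum_t z_t\Delta_t .$$
For each table $T$, let $F_T(z)$ be the correct output at $r$ on $w(T,x,y(z))$. By property 3, the function $F_T$ determines $T$ on a fixed set of at least $2^{M-1}$ addresses. Hence
$$\log\bigl|\{F_T:T\in\{0,1\}^{g+1}\}\bigr|\ \ge\ 2^{M-1}\ \ge\ m_0/160.\tag{3}$$

**Simplifying the first layer.** For a position $j$, let $J_j$ contain the switches seen by any of its at most two queries. Also include the switch whose block contains position $j$, if there is one. Then $|J_j|\le2D$ and $J_r=\varnothing$.

Fix $T$ and $z$, and obtain $\bar z$ by setting the coordinates outside $J_j$ to zero. Position $j$ has the same query on the inputs for $z$ and $\bar z$. For one of its heads, write $Z,S$ for the sums on $z$ and $\bar Z,\bar S$ for those on $\bar z$.

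The blocks are disjoint and the weights are nonnegative. Summing (2) over the changed blocks therefore gives $|Z-\bar Z|\le\beta\bar Z$ and $\|S-\bar S\|_\infty\le\beta\bar Z$. If $\bar Z=0$, both outputs are zero. Otherwise, since $\|\bar S/\bar Z\|_\infty\le1$,
$$\left\|\frac SZ-\frac{\bar S}{\bar Z}\right\|_\infty\le\frac{2\beta}{1-\beta}\le2^{-p-1}.$$

We may thus give position $j$ the head outputs it would have received on $\bar z$. At position $r$ we also round these to the nearest multiple of $2^{-p}$. These perturbations are at most $2^{-p}$, so the network remains correct.

For fixed $T$, the state of each position $j$ after the first layer now depends only on the coordinates of $z$ in $J_j$. The state of $r$ is independent of $z$. As $T$ varies, it takes at most $2^{W(p+2)}$ values.

**Counting the behaviours of the second layer.** Consider one value coordinate of one second-layer head at $r$. For fixed $T$, each term of its sums $Z(z)$ and $S(z)$ depends on at most $2D$ coordinates of $z$. Both sums are therefore real multilinear polynomials of degree at most $2D$. The number of coefficients of each is
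$$E=\sum_{i\le2D}\binom Mi\le\Bigl(\frac e{2\alpha}\Bigr)^{2\alpha\log g}\le g^{\varepsilon/4}.$$

Round this output coordinate down to a multiple of $2^{-p}$, which is again an allowed perturbation. The rounded outputs for all $z$ are determined by the signs of
$$Z(z)\quad\text{and}\quad S(z)-\theta Z(z),\qquad z\in\{0,1\}^M,\quad\theta\in2^{-p}\mathbb Z\cap[-1,1].$$
These are $2^M(2^{p+1}+2)$ fixed linear functions of the $2E$ coefficients. We use the standard bound:
$$u\text{ affine functions on }\mathbb R^k\text{ have at most }(2u+1)^k\text{ sign patterns.}\tag{4}$$
As $T$ varies, the rounded coordinate is thus one of at most $2^{2E(M+p+3)}$ functions of $z$.

The state of $r$ and these at most $W$ functions determine $F_T$. Consequently
$$\log|\{F_T\}|\le W(p+2)+2WE(M+p+3)\le13WEK\le13\,g^{1-3\varepsilon/4+\delta}.$$
Since $\delta<\varepsilon/4$, this contradicts (3) for large $g$. Theorem 1 follows. ∎

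## 6 Conclusions

The three-layer RASP solution of most-freq cannot be shortened at small width over large alphabets. Under condition (1), two layers need width nearly equal to the alphabet size, and linear width is enough.

We do not know whether the bound survives first-layer keys of polylogarithmic dimension. Removing the restriction on padding meets a known obstacle. With one padding position per conjunction, two layers with $d=1$ and polylogarithmic $h,p,W$ can compute any symmetric function of quasipolynomially many conjunctions of polylogarithmic fan-in. Every $\mathsf{ACC}^0$ function has this form (Beigel and Tarui, 1994). Lookup is in $\mathsf{TC}^0$, so extending Corollary 3 to all quasipolynomial padding would separate $\mathsf{TC}^0$ from $\mathsf{ACC}^0$.

## Appendices

Appendix A proves Lemma 4. Appendix B gives the programs for the upper bounds.

## A Constructing the Switches

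### A.1 A large set that few queries cut

The next lemma uses the sampling method of Clarkson (1987), and is a weak form of the partition theorem of Matoušek (1992). We give a proof because we need the dependence on the dimension.

Let $X$ be a finite nonempty family of points in $\mathbb R^k$, with repetitions allowed. A *test* consists of at most $u$ affine functions and an *exceptional subset* of $X$ of size at most $\eta|X|$. A set $G\subseteq X$ is *bad* for a test if it lies inside the exceptional subset, or if one of the functions takes different signs on it.

**Lemma 5.** *Given $Q$ tests, put*
$$R=\bigl\lceil(k/\eta)\bigl(2k\ln(2Qu+1)+1\bigr)\bigr\rceil,\qquad Y=(2Ru+2k)^{2k}.$$
*There is a distribution over sets $G\subseteq X$ of size at least $|X|/(2Y)$ such that, for each test, $G$ is bad with probability at most $4\eta$.*

*Proof.* By the minimax theorem, it suffices to fix a distribution $\mu$ on tests and find one set of the required size that is bad with $\mu$-probability at most $4\eta$.

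A test *separates* two points of $\mathbb R^k$ if one of its functions has different signs at them. The tests that separate two points are determined by the points' sign patterns. By (4), there are at most $(2Qu+1)^{2k}$ pairs of patterns.

Sample $R$ tests from $\mu$. Since $(2Qu+1)^{2k}e^{-R\eta/k}<1$, some sample separates every pair of points that is separated with $\mu$-probability greater than $\eta/k$. Fix such a sample. Its functions divide $\mathbb R^k$ into at most $(2Ru+1)^k$ sign classes. Two points in one class are separated with $\mu$-probability at most $\eta/k$.

Take a class that meets $X$. Tighten each of its strict inequalities to a closed inequality that still holds at all its points of $X$, and intersect with a box containing $X$. This gives a compact polytope inside the class, containing those points. It is defined by at most $Ru+2k$ inequalities within an affine subspace.

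The polytope is covered by at most $(Ru+2k)^k$ convex hulls, each of at most $k+1$ of its points. To see this, cover each facet by induction on dimension, and join these covers to one fixed point of the polytope.

If a test separates none of the generators of a hull from the first generator, all its functions have constant sign on that hull. This fails with $\mu$-probability at most $k\cdot\eta/k=\eta$. Assigning each point of $X$ to a hull that contains it partitions $X$ into at most $Y$ parts.

Choose a uniform point of $X$, and let $G$ be its part. For any test, $G$ lies inside the exceptional subset with probability at most $\eta$. So $G$ is bad for an independent test from $\mu$ with probability at most $2\eta$. Also, $|G|\ge|X|/(2Y)$ with probability at least $1/2$. Conditioning on this event and averaging gives the required set. ∎

### A.2 Proof of Lemma 4

All implied constants below are absolute. Put $\Lambda=5K$.

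Each coordinate $i$ of the block has two possible initial states, one for each bit $\rho\in\{0,1\}$. Let $\kappa_{i,\rho}$ be their keys, and identify $i$ with the point $P_i=(\kappa_{i,0},\kappa_{i,1})\in\mathbb R^{2d}$. Once a query and a head are fixed, write $\omega_{i,\rho}$ for the weights of these states.

**Keeping the denominators large.** Let $a=\lfloor\eta b/(4h)\rfloor$, so that $a\ge\sqrt g$. For each query, head and bit $\rho$, choose $a$ coordinates with the largest weights $\omega_{i,\rho}$. Call them the *top set*, and let $\tau_\rho$ be their smallest weight. There are at most $4Nh$ top sets.

Independently, fix each coordinate to $0$ with probability $1/8$, fix it to $1$ with probability $1/8$, and otherwise leave it free. By Markov's inequality, at least $b/2$ coordinates are free with probability at least $1/2$. The probability that some top set lacks a fixed $0$ or a fixed $1$ is at most $8Nh(7/8)^a$. This is less than $1/2$, because $Nh\le2^{2K}$ and $K\le g^\delta$.

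Choose an outcome in which the set $X$ of free coordinates has size at least $b/2$, and every top set contains both a fixed $0$ and a fixed $1$. Our switches will respect these fixed bits. For every query and head, we then have
$$Z^0\ge\max(\tau_0,\tau_1).\tag{5}$$

**Choosing the coordinates to change.** We associate a test with each query. Its exceptional subset is the part of $X$ in the query's top sets, which has size at most $2ha\le\eta|X|$. For each head and each $\rho$, the test contains the affine functions of the mask, applied to $\kappa_{i,\rho}$. When $\tau_\rho>0$, it also contains $f$ and $f+\Lambda$, where
$$f(P_i)=\langle q,\kappa_{i,\rho}\rangle-\ln\tau_\rho.$$

Apply Lemma 5 with $k=2d$, $u=2h(h+2)$ and $Q\le2N$. Then $Y\le(K/\eta)^{O(d)}\le g^{O(\gamma)}$. By the choice of $C$, the random set $G$ has size
$$m\ge b/(4Y)\ge m_0.$$

Suppose that $G$ is not bad for a query. We claim that for each head and each $\rho$, one of the following holds:

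- **(A)** $\omega_{i,\rho}\le\tau_\rho e^{-\Lambda}$ for all $i\in G$.
- **(B)** $\omega_{i,\rho}=\tau_\rho e^{f(P_i)}$ and $-\Lambda\le f(P_i)\le0$ for all $i\in G$.

Indeed, the mask is constant on $G$. If it is zero, (A) holds. If it is one, take a coordinate of $G$ outside the top set. Its weight is positive and at most $\tau_\rho$, so $\tau_\rho>0$ and $f\le0$ there. The sign of $f$ is constant on $G$, so $f\le0$ throughout $G$. The sign of $f+\Lambda$ is also constant, which gives (A) or (B).

**Matching moments.** We now find many assignments to $G$ that look alike to all these queries at once. We replace the exponential by a polynomial, as in fast attention algorithms (Alman and Song, 2023). To control the coefficients, we use a basis of maximum volume, as in Awerbuch and Kleinberg (2004).

Among the simplices with vertices in $G$ that span its affine hull, choose one of maximum volume. Let $V_0,\dots,V_\ell$ be its vertices, where $\ell\le2d$, and let $\lambda_0,\dots,\lambda_\ell$ be the barycentric coordinates. Replacing $V_\nu$ by $P_i$ multiplies the volume by $|\lambda_\nu(P_i)|$. Hence $|\lambda_\nu|\le1$ on $G$.

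A *feature* is a function on $G$ of the form
$$\phi(i)=v_{i,\rho}\cdot\pi\bigl(\lambda_0(P_i),\dots,\lambda_\ell(P_i)\bigr).$$
Here $\rho\in\{0,1\}$, the factor $v_{i,\rho}$ is a first-layer value coordinate or the constant $1$, and $\pi$ is a monomial of degree at most $8\Lambda$. Features take values in $[-1,1]$ and do not depend on the query. There are at most $2(W+1)(8\Lambda+1)^{2d+1}$ of them.

For $\xi\in\{0,1\}^G$, record every sum $\sum_i\xi_i\phi(i)$, rounded down to a multiple of $e^{-(2d+2)\Lambda}$. The logarithm of the number of possible records is at most
$$(W+1)K^{O(d)}\le g^{1-\varepsilon+O(\delta)}\le m/2.$$
So some set $A\subseteq\{0,1\}^G$ of size at least $2^{m/2}$ has a common record. For $\xi,\xi'\in A$ and $c=\xi'-\xi$, every feature satisfies
$$\Bigl|\sum_{i\in G}c_i\phi(i)\Bigr|\le e^{-(2d+2)\Lambda}.\tag{6}$$

**Blindness.** Fix a query for which $G$ is not bad. We show that for every head, every $\rho$, and every value coordinate, including the constant $1$,
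$$\Bigl|\sum_{i\in G}c_i\,\omega_{i,\rho}\,v_{i,\rho}\Bigr|\le(m+1)e^{-\Lambda}\tau_\rho.\tag{7}$$
In case (A) this follows from $|c_i|\le1$.

In case (B), replace $e^f$ by its Taylor polynomial of degree $8\Lambda$. On $[-\Lambda,0]$ the error is at most
$$\frac{\Lambda^{8\Lambda+1}}{(8\Lambda+1)!}\le(e/8)^{8\Lambda}\le e^{-\Lambda},$$
so the replacement changes the sum by at most $me^{-\Lambda}\tau_\rho$.

On $G$ we have $f=\sum_\nu f(V_\nu)\lambda_\nu$, with $|f(V_\nu)|\le\Lambda$. When the Taylor polynomial is expanded in the $\lambda_\nu$, the absolute values of its coefficients therefore sum to at most $e^{(2d+1)\Lambda}$. By (6), it contributes at most $e^{-\Lambda}\tau_\rho$. This proves (7).

Now define a switch that uses $\xi$ and $\xi'$ on $G$, respects the fixed bits, and is zero elsewhere. The change in a coordinate of $S$ is
$$\sum_{i\in G}c_i\,(\omega_{i,1}v_{i,1}-\omega_{i,0}v_{i,0}),$$
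and taking $v=1$ gives the change in $Z$. By (5) and (7), each change has absolute value at most
$$2Ne^{-5K}Z^0\le2^{1-6K}Z^0\le\beta Z^0.$$
So the query is blind to this switch, whichever $\xi,\xi'\in A$ we choose. Each query therefore sees the switch with probability at most $4\eta$.

**Spreading the shift.** We use a theorem of Delsarte (1973): if a set $A\subseteq\{0,1\}^m$ has $s$ distinct nonzero pairwise Hamming distances, then $|A|\le\sum_{i\le s}\binom mi$.

For $s\le m/10$, this sum is at most $2^{0.47m}<2^{m/2}$. Our set $A$ thus has more than $m/10$ distinct nonzero distances. Choose one of them uniformly, and take $\xi,\xi'\in A$ at that distance. Given $G$, each value of the shift has probability at most $10/m\le10/m_0$. ∎

## B Programs for the Upper Bounds

**Most-freq in three layers.** This is the algorithm of Weiss et al. (2021), with its resources counted in our model. Number the tokens $1,\dots,\sigma$, and give § the number $0$. The first two layers average the indicator of position $0$.

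1. Position $j\ge1$ selects position $0$ and all occurrences of $w_j$. It receives $1/(f_j+1)$, where $f_j$ is the frequency of $w_j$. A second head selects position $0$ and the earlier occurrences of $w_j$. It returns $1$ exactly when $j$ is a first occurrence.
2. A first occurrence $j$ selects position $0$ and every first occurrence $j'$ with $f_{j'}>f_j$, or with $f_{j'}=f_j$ and $j'<j$. It receives the reciprocal of its rank.
3. Each position selects the first occurrence whose rank equals its own index, and reads that occurrence's token number divided by $\sigma$. An empty selection gives $0$, which stands for §.

The first layer uses the key $(j,w_j)$ and at most three affine functions per mask. All head outputs lie in finite sets with gaps $\Omega(n^{-2})$, so precision $O(\log n)$ suffices.

**Most-freq in two layers.** Keep the first layer, and reserve two second-layer coordinates for each token. A first occurrence $j$ writes $(f_j/n,\,j/n)$ in the coordinates of $w_j$, and all other values are zero. One uniform head gives every position the frequency and first occurrence of every token, as multiples of $1/(n(n+1))$. Each position then computes its answer locally.

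**Lookup in three layers.** With key $(j,j^2)$ and query $L\cdot(2t,-1)$, the score of position $j$ is $L\,(t^2-(j-t)^2)$. For a suitable $L=O(\log n)$, a softmax head reads the bit at position $t$ with error at most $1/8$.

In the first layer, each position $2i$ reads $w_{2i-1}$ and records whether it differs from $w_{2i}$. The second layer averages these indicators uniformly, giving $c(w)/(n+1)$. In the third layer, position $0$ reads the required bit. Rounding after each layer makes the network correct with precision $O(\log n)$.
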